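# The Price of Barriers: Tight Logarithmic Bounds for Isolating Replicated Objects of Known Popularity in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A software defined network can let its traffic classes share every link, or it can separate them by fixed capacity barriers. We ask how much capacity the barriers waste when each request may be served by any replica of the requested object. We study undirected networks with splittable flows, in which all nodes follow one known popularity profile while their traffic volumes vary arbitrarily. Giving each of $K$ objects its own reservation trivially costs a factor of at most $K$. We show that the worst-case factor is $\Theta(1+\log\bar d)$, where $\bar d$ is the mean number of replicas of a requested object. The bound depends neither on the size of the network nor on the number of objects, and it still holds when source redirection is also fixed in advance. With adaptive redirection we prove a second tight bound, $\Theta(1+\log\kappa)$, where $\kappa$ measures positive correlation in the placement. In particular, barriers cost only an absolute constant when the source sets are distributed as independently placed replicas. The reservations can be computed efficiently, and the matching lower bounds hold on a path.**

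***Index Terms*—Traffic engineering, barrier mode, source redirection, network slicing, oblivious routing**

## I. Introduction

### A. Barriers and Source Redirection

The study of hybrid software defined networks (SDN) in [1] distinguishes two ways of using a link. In the *hybrid mode*, all traffic competes for the whole capacity. In the *barrier mode*, each class receives a fixed portion, so that no class can disturb another. The same work lets the controller perform *source redirection*: a request names an object, and the controller chooses which replicas serve it.

Both sharing and redirection improve link utilization in the simulations of [1]. Both also demand coordination, since the controller solves a joint problem over all objects in every cycle.

### B. What Can Be Fixed in Advance?

The barriers in [1] are an input. We ask how good they can be when they are designed. With two classes, an even split loses at most a factor of two. The question becomes substantial with many classes, so we take the finest separation, one class per object. Coarser barriers are obtained by adding reservations together.

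Some knowledge of the traffic is necessary. If $K$ objects can take turns filling one link, isolation costs a factor of $K$. We therefore assume that the operator knows *what* is requested, in the form of a popularity profile common to all nodes. The operator does not know *where* requests arise or *how many* there are. A single set of barriers must serve every volume pattern that the hybrid mode can serve.

The *price* of a design is the factor by which capacities must grow to meet this requirement. It is not evident that the price is small. As the volumes move, different objects become scarce in different regions, and any of them may need most of a given link.

### C. Contributions

Table I lists our bounds for this model. The parameters $\bar d$ and $\kappa$ are defined in Section III.

**Table I. Worst-case price in undirected networks with a common, known popularity profile.**

| Fixed in advance | Chosen in each cycle | Price |
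|---|---|---|
| Barriers | Sources, paths | $\Theta(1+\log\min\{\bar d,\kappa\})$ |
| Sources | Link sharing, paths | $\Theta(1+\log\bar d)$ |
| Barriers, sources | Paths | $\Theta(1+\log\bar d)$ |
| Barriers, sources, paths | Nothing | $\Theta(\log n)$ |

First, we construct barriers of price $O(1+\log\kappa)$ (Theorem 1). This is a constant when the source sets follow an independent placement distribution. For any placement of $K\ge2$ objects with uniform or fixed-exponent Zipf popularities, it is $O(\log K)$.

Second, we fix barriers and redirection together at price $O(1+\log\bar d)$ (Theorem 2). With a bounded mean number of replicas, adapting the paths is thus enough to stay within a constant of the full joint optimization.

Third, we show that either restriction alone can cost $\Omega(\log\bar d)$, and that the dependence on $\kappa$ is optimal (Theorem 3). The last row of the table is included for comparison. Its upper bound adapts known tree arguments, and its lower bound is from [8].

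Section II reviews earlier work, and Section III gives the model. Section IV develops three tools, which Sections V and VI use to build the reservations. Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Works

The algorithms of [1] optimize one given set of requests. Jiang *et al.* [2] study cooperation between server selection and traffic engineering. Sharma *et al.* [3] find experimentally that history-based joint optimization often offers little over simple schemes. Caballero *et al.* [4] compare static slicing with sharing in a utility model for multi-tenant networks. We know of no earlier bound better than $K$ for the price of barriers considered here.

The closest theory is that of oblivious routing. Räcke [5] obtains competitive ratio $O(\log n)$ from the tree embeddings of Fakcharoenphol, Rao and Talwar [6]. Englert *et al.* [7] replace $n$ by the number of terminals. These results concern fixed endpoints and shared links, and in our setting every requester and every source would be a terminal. Moreover, fixed paths can lose $\Omega(\log n)$ even when all traffic has one common endpoint [8]. Oblivious routing therefore cannot give bounds independent of the network size.

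In robust network design, fixed routing costs at most twice as much as dynamic routing for the symmetric hose model [9]. Goyal, Olver and Shepherd [10] show that the gap is $\Theta(\log n)$ in general, with an upper bound credited to Gupta. Those models also let all commodities share the installed capacity.

We borrow several techniques:

- the passage from lengths to congestion [5], with the updates of Garg and Könemann [11];
- the choice of hubs by filtering, as in $k$-median rounding [12];
- charging to disjoint moats, as in primal-dual network design [13];
- the terminal version of [6], due to Gupta, Nagarajan and Ravi [14].

The new steps are the use of the hybrid solution to move all traffic onto $O(\bar d)$ hubs, a reservation rule based on the rank of an object's distance, and a potential that halves whenever two clusters of hubs merge.

## III. Traffic Engineering Behind Barriers

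### A. System Model and Notations

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, $m$ links and capacities $c(e)>0$. Each of $K$ objects has a nonempty source set $S_k\subseteq V$ and a popularity $p_k>0$, with $\sum_kp_k=1$. The symbols $\Pr_k$ and $\mathbb E_k$ refer to an object drawn from $p$.

A *volume vector* $w\in\mathbb R_{\ge0}^V$ gives request $(i,k)$ the demand $w_ip_k$. We orient paths from requester to source, and write $\mathcal P_i^k$ for the paths from $i$ to $S_k$. The empty path is allowed when $i\in S_k$. Our constructions may produce walks, which can be shortened to paths.

For $A\subseteq V$, let $\delta A$ be the set of links with exactly one end in $A$. A vector evaluated on a set denotes the sum of its entries there. A capacity vector $u$ *carries $w$ to* $T\subseteq V$ if some flow within $u$ sends $w_i$ units from every $i$ to nodes of $T$.

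### B. The Hybrid Mode

Let $\mathcal W$ be the set of volume vectors for which the following system has a solution $x\ge0$:

$$
\sum_{P\in\mathcal P_i^k}x_i^k(P)=w_ip_k\quad\forall i,k,
\qquad
\sum_{i,k}\ \sum_{P\in\mathcal P_i^k:\,e\in P}x_i^k(P)\le c(e)\quad\forall e. \tag{1}
$$

Define the *miss rate* of $A$ by $\mu(A)=\Pr_k[S_k\cap A=\emptyset]$. Requests for objects absent from $A$ must leave it, so

$$
w(A)\,\mu(A)\le c(\delta A)\qquad\forall w\in\mathcal W. \tag{2}
$$

### C. The Barrier Mode

A *plan* consists of vectors $u_k\in\mathbb R_{\ge0}^E$ such that $u_k$ carries every $w\in\mathcal W$ to $S_k$. Object $k$ owns the capacity $p_ku_k$. The total reservation is $\bar u=\mathbb E_ku_k$, and the price of the plan is $\max_e\bar u(e)/c(e)$. We take the infimum of the price over three types of plan.

- For $\beta$, all plans are allowed.
- For $\beta_{\rm red}$, each request $(i,k)$ is split among its sources in proportions $\sigma_i^k$ that do not depend on $w$.
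- For $\beta_{\rm path}$, each request is split among paths in proportions that do not depend on $w$.

Finally, $\gamma$ is the price of fixed redirection without barriers. It is the infimum of the factors $\lambda$ for which one choice of $\sigma$ lets every $w\in\mathcal W$ be served within the shared capacity $\lambda c$.

Clearly $\max\{\beta,\gamma\}\le\beta_{\rm red}\le\beta_{\rm path}$. The choice $u_k=c/p_k$ gives $\beta\le K$.

The upper bounds extend to two other features of [1]. For full-duplex links with equal capacity in both directions, they at most double. With background traffic, if the hybrid optimum has maximum utilization $\lambda^*>0$, then $w/\lambda^*\in\mathcal W$. A plan of price $\alpha$ then gives total utilization at most $(\alpha+1)\lambda^*$.

### D. Two Parameters of a Placement

The *mean replication* is $\bar d=\mathbb E_k|S_k|$. The *correlation* $\kappa$ is the least number, at least $1$, such that

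$$
\mu(A\cup A')\le\kappa\,\mu(A)\,\mu(A')\qquad\text{for all disjoint }A,A'. \tag{3}
$$

Since $\mu$ is nonincreasing and its positive values are at least $\min_kp_k$, we always have $\kappa\le1/\min_kp_k$.

We have $\kappa=1$ when $S_k$ is distributed as $d$ independent draws from any distribution on $V$, because $(1-a-a')^d\le(1-a)^d(1-a')^d$. The same holds when nodes cache the object independently and an origin server always stores it.

These statements concern the distribution of $S_k$ under $p$. A finite catalogue sampled from such a rule may have $\kappa>1$. However, changing the total popularity of each source set by at most a factor $\lambda$ in either direction changes the price by at most $\lambda^2$. On any fixed network, the bound for $\kappa=1$ therefore holds in the limit of many equally popular, independently placed objects.

## IV. Design Tools

Given lengths $l(e)>0$, let $\psi$ denote shortest-path distance, and put $\rho_k(v)=\psi(v,S_k)$. The *cost* of a vector is $\|u\|=\sum_eu(e)l(e)$. To *reserve* an amount from a node to a node or set means to add it along a shortest path.

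### A. From Cost to Link Utilization

**Lemma 1.** *Suppose that for every length function there is a plan of a given type with $\|\bar u\|\le\alpha\|c\|$. Then the price for that type is at most $\alpha$. Moreover, Alg. 1 finds a plan of price at most $3\alpha$ from $O(m\log(2m))$ such plans.*

**Algorithm 1: Combining plans.**

1. Set $l(e)=1/c(e)$ for all $e$.
2. While $\|c\|<4m^2$:
   - Obtain a plan with $\|\bar u\|\le\alpha\|c\|$, and return it if $\bar u=0$.
   - Give it the weight $\tau=\min_ec(e)/\bar u(e)$.
   - Multiply each $l(e)$ by $1+\tau\bar u(e)/c(e)$.
3. Return the weighted average of the plans.

*Proof.* Each type is closed under averaging, because requests can be split in the same proportions. Hence the set $Y$ of vectors that dominate some $\bar u$ is convex and upward closed. If $\alpha'c\notin Y$ for some $\alpha'>\alpha$, a nonzero $l\ge0$ satisfies $\langle y,l\rangle\ge\alpha'\langle c,l\rangle$ on $Y$. Adding a small positive constant to $l$ contradicts the hypothesis.

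Let $T$ be the total weight in Alg. 1, and let $Z$ be the final value of $\|c\|$. Then $4m^2\le Z\le m\exp(\alpha T)$, so $\alpha T\ge\frac12\ln Z$. Since $1+x\ge2^x$ on $[0,1]$, the returned price is at most $(\log_2Z)/T<3\alpha$. Every round doubles some $c(e)l(e)$, which bounds the number of rounds. ∎

### B. Draining Long Paths

A flow that travels far enough can be delivered to a target cheaply, even if it travels in the wrong direction.

Replace each link by two opposite arcs of the same length. Let $y\ge0$ be a vector on arcs, with cost $\|y\|=\sum_ay(a)l(a)$. For a nonempty $T\subseteq V$ and $\theta>0$, define the link vector $D_{T,\theta}(y)$ as follows. For each arc $a$ with tail $v\notin T$, add $y(a)$ to its link, and reserve

$$
(1+1/\theta)\,y(a)\,l(a)/\psi(v,T)
$$

from $v$ to $T$. This vector is monotone in $y$, and

$$
\|D_{T,\theta}(y)\|\le(2+1/\theta)\|y\|. \tag{4}
$$

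**Lemma 2.** *Suppose a flow within $y$ sends $w_i$ units from each $i$ along paths of length at least $\theta\psi(i,T)$. Then $D_{T,\theta}(y)$ carries $w$ to $T$. Each unit ends at a node of $T$ nearest to its origin or to the tail of an arc on its path.*

*Proof.* Follow one path, and stop if the origin or the current tail lies in $T$. At any other tail $v$, of an arc $a$, divert to $T$ the fraction $(1+1/\theta)l(a)/\psi(v,T)$ of the path's original amount. If less remains, divert all of it. These diversions fit the reservations.

Consider the arcs whose tails occur before path length $\theta\psi(i,T)$. Their total length is at least $\theta\psi(i,T)$, and their tails satisfy $\psi(v,T)\le(1+\theta)\psi(i,T)$. Their fractions therefore sum to at least one. ∎

### C. Hubs

For $0<\epsilon<1$, let $r(i)$ be the least $t\ge0$ with $\Pr_k[\rho_k(i)>t]\le\epsilon$. Like each $\rho_k$, the function $r$ is 1-Lipschitz. By minimality,

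$$
\Pr_k[\rho_k(i)\ge r(i)]>\epsilon. \tag{5}
$$

Scan the nodes in nondecreasing order of $r$. Add $i$ to an initially empty set $H$ of *hubs* whenever $\psi(i,H)>2r(i)$. For all nodes $i$ and distinct hubs $h,h'$, we obtain

$$
\psi(i,H)\le2r(i),\qquad\psi(h,h')>2\max\{r(h),r(h')\}. \tag{6}
$$

The balls $B_h=\{v:\psi(h,v)\le r(h)\}$ are disjoint, and $\mu(B_h)\le\epsilon$. Each contains at least $1-\epsilon$ replicas in expectation, so $|H|\le\bar d/(1-\epsilon)$.

Put $z=D_{H,1/2}(c/\epsilon)$, where $c$ is placed on both arcs of each link.

**Lemma 3.** *The vector $z$ carries every $w\in\mathcal W$ to $H$, and $\|z\|\le8\|c\|/\epsilon$.*

*Proof.* In a solution of (1), keep the paths of requests $(i,j)$ with $\rho_j(i)\ge r(i)$. Scale those starting at $i$ to total $w_i$. By (5), the scaling factor is below $1/\epsilon$. By (6), each path has length at least $\psi(i,H)/2$. Apply Lemma 2 and (4). ∎

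## V. Algorithm for Fixed Barriers

Fix a length function and set $\epsilon=1/(4\kappa)$. Any known upper bound on $\kappa$ may be used in its place.

### A. Proposed Algorithm

An object should receive more capacity where it is unusually far away. Define its *rank* at $v$, and its allowance on an arc $a$ with tail $v$, by

$$
q_k(v)=\Pr_j[\rho_j(v)\ge\rho_k(v)],
\qquad
y_k(a)=\frac{c(a)}{\max\{q_k(v),\epsilon\}}. \tag{7}
$$

These allowances will deliver each request either to a source or to a hub.

To serve the hubs, run Kruskal's algorithm on the metric $(H,\psi)$, merging two clusters at a time. A merge along an edge of length $2t$ happens at *time* $t$. Cluster $C$ is born at time $t_C^-$ and merges with its sibling at time $t_C^+$. Singletons have $t_C^-=0$, and the root has $t_C^+=\infty$.

Let $L_C$ be the length of the Kruskal tree on $C$, and define

$$
\rho_k(C)=\psi(C,S_k),\qquad N_t(C)=\{v:\psi(v,C)<t\},
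$$

$$
\mu_C(t)=\min\{\mu(N_t(C)),\epsilon\},\qquad c^*=c+\epsilon z.
$$

Lemma 3 gives $\|c^*\|\le9\|c\|$.

Working upward from the singletons, let $g(C)$ be the smallest of these quantities:

- $c^*(\delta N_t(C))/\mu_C(t)$, for finite $t\in(t_C^-,t_C^+]$ with $\mu_C(t)>0$;
- $g(C_1)+g(C_2)$, if $C$ has children $C_1,C_2$;
- $0$, if $C$ is a single hub that stores every object.

At least one quantity is always present, so $g(C)$ is finite.

**Algorithm 2: Reservation for object $k$.**

1. Start with $u_k=D_{S_k,1/9}(y_k)+D_{H,1/2}(y_k)$.
2. Select every cluster $C$ that satisfies one of two rules:
   - (i) $t_C^-\le\rho_k(C)<t_C^+$, and also $\rho_k(h)>r(h)$ if $C=\{h\}$;
   - (ii) $\rho_k(C)\ge t_C^+>\rho_k(C')$, where $C'$ is the sibling of $C$.
3. For each selected $C$, reserve $g(C)$ between the ends of every edge of its tree. Also reserve $g(C)$ to $S_k$ from the hub of $C$ nearest to $S_k$.

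### B. Correctness

Fix an object $k$, a vector $w\in\mathcal W$ and a solution of (1). For each node $i$, let

$$
J_i=\{j:\rho_j(i)\ge\min\{\rho_k(i)/2,\ r(i)\}\}.
$$

By (5), $p(J_i)>\epsilon$. Take the paths of the requests $(i,j)$ with $j\in J_i$, and scale them by $1/p(J_i)$, so that they carry $w_i$ units. Truncate each to its shortest initial segment of length at least $\min\{\rho_k(i)/4,\ r(i)\}$.

Let $v$ be a tail on such a segment. Then $\psi(i,v)<\rho_k(i)/4$. Any object $j$ with $\rho_j(v)\ge\rho_k(v)$ thus satisfies

$$
\rho_j(i)\ge\rho_k(i)-2\psi(i,v)\ge\rho_k(i)/2,
$$

and belongs to $J_i$. Hence $p(J_i)\ge\max\{q_k(v),\epsilon\}$. It follows that the segments from all nodes together fit within $y_k$.

If $\rho_k(i)\le9r(i)$, the segments from $i$ have length at least $\rho_k(i)/9$. By Lemma 2, the first term of step 1 delivers all such traffic to $S_k$.

If $\rho_k(i)>9r(i)$, the segments have length at least $r(i)\ge\psi(i,H)/2$, and their tails lie within $r(i)$ of $i$. The second term delivers this traffic to hubs. By Lemma 2 and (6), each receiving hub $h$ has $\psi(i,h)\le4r(i)$. Therefore

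$$
r(h)\le5r(i)<\rho_k(i)-4r(i)\le\rho_k(h). \tag{8}
$$

Let $w'$ be the resulting load on the hubs. The flow that produced it fits within $z$, because $y_k\le c/\epsilon$. Thus $w'(A)\le w(A)+z(\delta A)$ for every $A$. With (2), this gives

$$
w'(C)\,\mu_C(t)\le c^*(\delta N_t(C))\qquad(t>0).
$$

By (8), a hub that stores every object receives nothing. Induction now shows $w'(C)\le g(C)$ for every cluster. Step 3 can therefore serve all hubs of any selected cluster.

It remains to cover each hub $h$ that satisfies (8). Let $P$ be the smallest cluster containing $h$ with $\rho_k(P)<t_P^+$. If $\rho_k(P)\ge t_P^-$, rule (i) selects $P$. Otherwise $P$ is not a singleton, and rule (ii) selects its child containing $h$. Hence the vectors $u_k$ form a plan.

### C. Approximation

**Cost of step 1.** We have $\Pr_k[q_k(v)\le t]\le t$. Indeed, among the objects with $q_k(v)\le t$, the rank of the nearest one counts them all. Consequently

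$$
\mathbb E_k\frac1{\max\{q_k(v),\epsilon\}}\le1+\int_1^{1/\epsilon}\frac{ds}s=1+\ln(4\kappa).
$$

The two factors in (4) are $11$ and $4$, and each link has two arcs. The mean cost of step 1 is thus at most

$$
30\,(1+\ln(4\kappa))\,\|c\|. \tag{9}
$$

**Disjoint moats.** Put

$$
M_C=g(C)\int_{t_C^-}^{t_C^+}\mu_C(t)\,dt,\qquad M=\sum_CM_C.
$$

At a time $t>0$, the clusters with $t_C^-<t\le t_C^+$ partition $H$. They are at mutual distance at least $2t$, so their sets $N_t(C)$ are disjoint.

Consider a link $e$ whose ends are at distances $a,a'$ from $H$. Let $t_0=(a+a'+l(e))/2$, which is at least $\max\{a,a'\}$. After time $t_0$, both ends lie in the same set $N_t(C)$. Before then, $e$ lies in at most $\mathbf 1[t>a]+\mathbf 1[t>a']$ boundaries. Its total time in boundaries is at most $2t_0-a-a'=l(e)$. By the definition of $g$,

$$
M\le\|c^*\|\le9\|c\|. \tag{10}
$$

**A potential that halves at merges.** Define

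$$
\Phi_C^\pm=g(C)\,\mu_C(t_C^\pm)\,(L_C+2t_C^\pm),
$$

with $\Phi_C^+=0$ for the root. Singletons have $\Phi_C^-=0$. Since $\mu_C$ is nonincreasing,

$$
\Phi_C^+\le\Phi_C^-+2M_C. \tag{11}
$$

Suppose that $C$ and $C'$ merge into $P$ at time $t$. Every $h\in P$ has another hub within distance $2t$, so (6) gives $r(h)<t$. Thus $N_t(C)$ contains a hub ball, and $\mu(N_t(C))=\mu_C(t)$. Also, the balls of $C'$ are disjoint from $N_t(C)$ and from each other.

For distinct $h_1,\dots,h_j\in C'$, repeated use of (3) with $\kappa\epsilon=1/4$ yields

$$
\mu\big(N_t(C)\cup B_{h_1}\cup\dots\cup B_{h_j}\big)\le4^{-j}\mu_C(t). \tag{12}
$$

In particular, $\mu_P(t)\le4^{-|C'|}\mu_C(t)$. All tree edges of $P$ have length at most $2t$, so

$$
L_P+2t=(L_C+2t)+(L_{C'}+2t)\le(1+|C'|)(L_C+2t).
$$

Since $(1+j)4^{-j}\le1/2$ for integers $j\ge1$, we get $g(C)\mu_P(t)(L_P+2t)\le\Phi_C^+/2$. The same holds for $C'$. Using $g(P)\le g(C)+g(C')$, we conclude that

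$$
\Phi_P^-\le\tfrac12(\Phi_C^++\Phi_{C'}^+). \tag{13}
$$

Summing (11) and (13) gives

$$
\sum_C\Phi_C^+\le4M,\qquad\sum_C\Phi_C^-\le2M. \tag{14}
$$

**Cost of step 3.** A selected cluster costs $g(C)(L_C+\rho_k(C))$.

Rule (i) selects $C$ only if $S_k$ misses the balls of its hubs, which has probability at most $\epsilon$. The probability that it selects $C$ and $\rho_k(C)\ge t$ is therefore at most $\mu_C(t)$. Integrating from $t_C^-$ to $t_C^+$ bounds the mean cost by $\Phi_C^-+M_C$.

For rule (ii), put $t=t_C^+$. Search the tree of $C'$ from the end of the merging edge. This lists its hubs so that $\psi(C,h_j)\le2jt$. The rule applies with probability at most $\mu_C(t)$, and when it applies, $\rho_k(C)\le(2|C'|+1)t$.

For $1\le j\le|C'|$, the event $\rho_k(C)>(2j+1)t$ implies that $S_k$ misses the set in (12). The mean cost of rule (ii) is thus at most

$$
g(C)\,\mu_C(t)\Big(L_C+3t+2t\sum_{j\ge1}4^{-j}\Big)\le2\Phi_C^+.
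$$

By (10) and (14), step 3 has mean cost at most $11M\le99\|c\|$. Adding (9) and applying Lemma 1 proves our first result.

**Theorem 1.** *In the model of Section III,*

$$
\beta\le171+30\ln\kappa.
$$

*In particular, $\beta\le171+30\ln(1/\min_kp_k)$ for every placement, and $\beta\le171$ for the independent placement distributions of Section III-D.*

## VI. Algorithm for Fixed Barriers and Fixed Redirection

We now take $\epsilon=1/2$, so that $|H|\le2\bar d$ and $\|z\|\le16\|c\|$. Lemma 3 brings all traffic to few hubs, but the hub reached depends on $w$. We first correct this dependence and then follow fixed routes.

### A. Proposed Algorithm

We use the random hierarchy of [6], [14]. Order the hubs uniformly at random. Independently choose $U$ uniformly in $[0,1)$, and put $R_s=2^{s+U}$ for $s\in\mathbb Z$.

The level-$s$ *label* of a node is the first hub within distance $R_s$, or $\bot$ if there is none. Two nodes are in the same level-$s$ *class* if their labels agree at all levels $s'\ge s$. The classes are nested, and at high levels the only class is $V$.

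A *hub class* is a class containing a hub. At level $s$ it has diameter at most $2R_s$, and at low levels it is a single hub. Let $h_X$ be the first hub of a hub class $X$. Put $f(h)=h$ for hubs. For any other node, put $f(v)=h_X$, where $X$ is the lowest hub class containing $v$.

The map $f$ sends every hub class into itself, and it is constant on every other class. For a level-$s$ hub class $X$, the set $X^\circ=f^{-1}(X)\setminus X$ is therefore a union of level-$s$ classes without hubs.

**Algorithm 3: Reservation for object $k$ with fixed redirection.**

1. Start with $u_k=z$.
2. For each link $e=vv'$, reserve $z(e)$ from $f(v)$ to $f(v')$.
3. For each level $s$ and each hub class $X$ of that level with $X\cap S_k=\emptyset$, let $Y$ be its parent class. The *next stop* of $X$ is a fixed source in $Y\cap S_k$ if one exists, and $h_Y$ otherwise. From $h_X$ to the next stop, reserve

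$$
\frac{c(\delta X)+z(\delta X^\circ)}{\mu(X)}. \tag{15}
$$

The denominator is at least $p_k$, and only finitely many of these paths are nonempty.

### B. Correctness and Approximation

Let $w\in\mathcal W$, and send it to $H$ within $z$. Suppose a unit follows $i=v_0,v_1,\dots,v_j\in H$. Continue it through

$$
v_j=f(v_j),\ f(v_{j-1}),\ \dots,\ f(v_0),
$$

using the reservations of step 2. All traffic from $i$ is now at $f(i)$.

From there, follow the next stops upward until a source is reached. That source depends only on $i$ and $k$. The amount leaving a class $X$ in step 3 is $w(X)+w(X^\circ)$. By (2), $w(X)\le c(\delta X)/\mu(X)$. Since $X^\circ$ has no hub, Lemma 3 gives $w(X^\circ)\le z(\delta X^\circ)$. Thus (15) suffices.

For the cost, let $R(e)$ be the largest $R_s$ at which the ends of $e$ have different labels, or $0$ if there is none. We recall the standard estimate

$$
\mathbb E\,R(e)\le\Lambda\,l(e),\qquad\Lambda=\frac{1+\ln|H|}{\ln2}. \tag{16}
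$$

To verify it, sort the hubs by their distances $a_1\le a_2\le\cdots$ to the nearer end of $e$. Suppose the labels differ at level $s$. Among the hubs within $R_s$ of an end, let hub $j$ be first in the random order. It reaches only one end, so $a_j\le R_s<a_j+l(e)$. It also precedes hubs $1,\dots,j-1$, an event of probability $1/j$ independent of $U$. Finally,

$$
\mathbb E\sum_sR_s\,\mathbf 1[a_j\le R_s<a_j+l(e)]=l(e)/\ln2.
$$

Summing over $j$ proves (16).

The ends $v,v'$ of $e$ share a class whenever $R_s>R(e)$. Hence $\psi(f(v),f(v'))\le4R(e)$, and step 2 has expected cost at most $4\Lambda\|z\|$.

In step 3, a class $X$ is charged for objects of total popularity $\mu(X)$, which cancels the denominator in (15). Its path has length at most $4R_s$. At one level, the sets $X$ and $X^\circ$ are disjoint unions of classes. A link therefore lies in at most two of their boundaries, and only if $R_s\le R(e)$. The mean cost over objects is at most

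$$
\sum_s8R_s\sum_{e:\,R(e)\ge R_s}(c(e)+z(e))=16\sum_e(c(e)+z(e))R(e).
$$

Altogether,

$$
\mathbb E\|\bar u\|\le\|z\|+4\Lambda\|z\|+16\Lambda\|c+z\|\le(16+336\Lambda)\|c\|.
$$

We may also run Alg. 3 with $H=V$ and $z=0$. Every path is then fixed, and the expected cost is at most $16\Lambda\|c\|$. Lemma 1 gives the following.

**Theorem 2.** *In the model of Section III, every placement satisfies*

$$
\max\{\beta,\gamma\}\le\beta_{\rm red}\le840+485\ln\bar d,
\qquad
\beta_{\rm path}\le24(1+\ln n).
$$

### C. Running Time

Algs. 2 and 3 need only shortest paths, sorting, a spanning tree and sums over objects. The neighborhoods and labels change only at the $O(n^2)$ pairwise distances. We repeat Alg. 3 until its cost is at most twice the bound on its expectation, which takes at most two trials on average.

For an explicitly listed catalogue, Alg. 1 thus attains six times the bounds of Theorem 2 in expected polynomially many arithmetic operations. Given an upper bound on $\kappa$, it deterministically attains three times the corresponding bound of Theorem 1.

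## VII. Worst-Case Evaluation

### A. Setup

Let $Q\ge2$ be even, and put $n_k=Q^{2k}$ and $N=n_K$. Take the path on nodes $0,\dots,N$ with unit capacities, where link $j$ joins $j-1$ and $j$. Object $k\in\{1,\dots,K\}$ is stored at the multiples of $n_k$, and $p_k$ is proportional to $Q^{-k}$.

A *level-$k$ block* is an index set $\{x+1,\dots,x+n_k\}$, where $n_k$ divides $x$. We use blocks for both nodes and links.

### B. Barriers Alone

Fix $k$, a level-$k$ block and $1\le j\le n_k/2$. The node set

$$
A=\{x+j,\dots,x+j+n_k/2-1\}
$$

misses $S_k$. Its boundary consists of links $x+j$ and $x+j+n_k/2$. Let $w$ spread the total volume $2/p_k$ uniformly over $A$, and serve it as follows.

- Split each request for object $k$ equally between left and right. The load on any link is at most $1$.
- An object $t>k$ has total demand $2Q^{k-t}$. Send it to any source.
- Send requests for an object $t<k$ to their nearest sources. At most $n_t/2$ requesters use a link, so the load is at most $2Q^{t-k}$.

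The total load is at most $\lambda=1+4/(Q-1)$, so $w/\lambda\in\mathcal W$. Every plan must therefore have $p_ku_k(\delta A)\ge2/\lambda$.

As the block and $j$ vary, the pairs $\delta A$ partition the links. Hence $\sum_ep_ku_k(e)\ge N/\lambda$. Summing over $k$ gives $\beta\ge K/\lambda$.

### C. Fixed Redirection Alone

Take $Q=2$ and fix a link $e$. For an index $i\in\{1,\dots,N\}\setminus\{e\}$, let $s(i)$ be the least level at which $i$ and $e$ share a block. Define

$$
w_i^e=\frac1{p_{s(i)}\,4^{s(i)}},\qquad w_0^e=w_e^e=0.
$$

Serve each request at the first source in the direction away from $e$. Suppose request $(i,t)$ uses a link $e'$, and put $q=s(e')$. Then $s(i)\le q$, and $i$ shares a level-$t$ block with $e'$.

If $t<q$, this forces $s(i)=q$, and object $t$ contributes at most $2^{t-q}$ to the link. If $t\ge q$, it contributes at most $\frac34\sum_{s\le q}2^{s-t}$, since exactly $\frac34\cdot4^s$ indices have $s(i)=s$. These contributions sum to at most $1+3$. Hence $w^e/4\in\mathcal W$.

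Now fix any redirection $\sigma$. For each $k$, consider the $N/2$ nodes in the two middle quarters of their level-$k$ blocks. A request $(i,k)$ from such a node crosses every link of one outer quarter, whichever source it uses. For each of these $4^{k-1}$ links $e$, its demand under $w^e$ is $4^{-k}$. Therefore

$$
\sum_e(\text{load on }e\text{ under }w^e)\ge K\cdot\frac N2\cdot\frac14.
$$

Some link $e$ has load at least $K/8$ under $w^e$, so $\gamma\ge K/32$.

For $Q=2$ we have $|S_k|\le4^K$ and $\kappa\le1/p_K=2^K-1$. We have proved the following.

**Theorem 3.** *For every $K\ge1$, there is a unit-capacity path with $K$ objects, $\bar d\le4^K$ and $\kappa<2^K$, on which*

$$
\beta\ge K/5,\qquad\gamma\ge K/32.
$$

*Moreover, the supremum of $\beta$ over instances with $K$ objects is exactly $K$.*

The last claim follows by letting $Q\to\infty$. Together with Theorems 1 and 2, this establishes the first three rows of Table I.

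For $Q=2$, splitting object $k$ into $2^{K-k}$ identical objects leaves $\beta$ unchanged and produces $2^K-1$ equally popular objects. The logarithmic bound for uniform popularities is therefore tight as well.

### D. The Role of the Assumptions

**Adaptive redirection is needed in Theorem 1.** We adapt the expander example of [10]. Take a $\Delta$-regular graph on $N$ nodes, with constant $\Delta$, unit capacities and edge expansion at least $1$. Put $R=\lfloor\frac12\log_\Delta N\rfloor$ and $\xi=R^{-1/2}$. Attach a leaf to every node by a link of capacity $\xi$, and store a single object at all leaves. Then $\kappa=1$ and $\bar d=N$.

Volume $\xi$ at every original node is feasible. So is unit volume on any set of at most $\xi N$ original nodes, by the max-flow min-cut theorem. Indeed, a set $A$ of original nodes has $c(\delta A)\ge|A|$ if $|A|\le N/2$, and $c(\delta A)\ge\xi|A|+N-|A|\ge\xi N$ otherwise. For large $N$, every radius-$R$ ball in the expander has at most $\xi N$ nodes.

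Fix $\sigma$, which has total mass $N$ over the original nodes. Suppose at least half of it goes to leaves attached within distance $R$ of the requester. Then some leaf receives mass at least $1/2$ from one ball, and unit volume on that ball causes utilization at least $1/(2\xi)$. Otherwise, uniform volume $\xi$ causes average utilization at least $\xi R/\Delta$ on the expander links. Thus $\gamma=\Omega(\sqrt{\log\bar d})$ even though $\kappa=1$.

**The bounds fail in directed networks.** Take sources $s_1,\dots,s_K$, requesters $i_1,\dots,i_K$ and two further nodes $x,y$. In the direction of delivery, add unit arcs $s_k\to x$, $x\to y$, $y\to i_j$, and $s_k\to i_j$ for $j\ne k$. Store object $k$ only at $s_k$, with $p_k=1/K$.

Volume $K$ at $i_k$ alone is feasible, and it forces object $k$ to fill the arc $x\to y$. Barriers therefore cost a factor of $K$, although $\bar d=\kappa=1$.

## VIII. Concluding Remarks

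In an undirected network with a common, known popularity profile, the worst-case price of isolating all objects is logarithmic in their mean replication. Fixing source redirection as well does not change its order. When redirection remains adaptive, the price is also at most logarithmic in the correlation of the placement.

Our constants have not been optimized and are too large to guide provisioning directly. The best constant for independent placement remains open. So does the worst-case price of fixed redirection when $\kappa=1$, which our results place between $\Omega(\sqrt{\log\bar d})$ and $O(1+\log\bar d)$.
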